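# On the solution stability of variational conditions under tame perturbations of the constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider parametric variational conditions
$$0\in f(\mu,x)+N_{K(\lambda)}(x)$$
in $R^n$, where $f$ is continuous and the sets $K(\lambda)$ need not be convex. Existing stability theorems control the curvature of these sets, or the projections onto them, uniformly in $\lambda$. We show when a bound on their complexity can be used instead. Suppose that the sets are individually prox-regular, lie in one semialgebraic or o-minimal family, and approach $K(\lambda_0)$ through small homotopy equivalences. Then an isolated solution of nonzero degree persists, provided that $f(\mu_0,\cdot)$ is definable and that no definable boundary arc issuing from the solution is everywhere orthogonal to it. For strongly monotone Lipschitz variational inequalities, and for definable $K(\lambda_0)$ under a second-order condition, we obtain a Hölder estimate of exponent $1/2$ whose constant does not involve curvature. For analytic problems with one strictly active smooth constraint and an invertible nonsymmetric reduced Jacobian, the arc condition is also necessary for persistence under all such subanalytic perturbations, and it holds exactly when that Jacobian is definite.

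**Keywords** Solution stability · Parametric variational conditions · Degree theory · Prox-regular set · O-minimal structure · Hölder estimate

## 1 Introduction

A solution of an equilibrium problem is of little use if a small error in the constraints can make it disappear. For a strict local minimizer this is excluded by a compactness argument, which needs only continuity of the feasible set. Equilibria of operators that are not gradients admit no such argument, and their stability on nonconvex sets is more delicate.

Let $M$ and $\Lambda$ be topological spaces, $f:M\times R^n\to R^n$ a function and $K:\Lambda\to2^{R^n}$ a multifunction with closed values. We write $S(\mu,\lambda)$ for the solution set of
$$0\in f(\mu,x)+N_{K(\lambda)}(x).\tag{1}$$
Here $N_K(x)=\{v:\langle v,y-x\rangle\le o(|y-x|)\text{ for }y\in K\}$ if $x\in K$, and $N_K(x)=\emptyset$ otherwise. Fix $x_0\in S(\mu_0,\lambda_0)$ and put $f_0=f(\mu_0,\cdot)$, $K_0=K(\lambda_0)$. The open ball with center $x_0$ and radius $r$ is denoted by $B_r$. Throughout, $f$ is continuous on $M\times\overline B_{3R}$ for some $R>0$.

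We call $x_0$ *persistent* if, for every $\delta>0$, the set $S(\mu,\lambda)\cap B_\delta$ is nonempty for all $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$. For an isolated solution this says that a localization of $S$ around $x_0$ is lower semicontinuous at $(\mu_0,\lambda_0)$.

We first review the work closest to ours. Yen [21] treated strongly monotone Lipschitz operators on convex sets and obtained Hölder continuity, with exponent $1/2$, with respect to the motion of the set. Robinson [17] reached nonconvex sets by applying degree theory to a localized normal map, and Kien and Wong [9] gave a direct approach through the natural map. Both papers assume that the local projection onto $K(\lambda)$ is single-valued and continuous on a neighborhood independent of $\lambda$. By [18], this holds for continuous families that are prox-regular with compatible parametrization.

Mordukhovich, Nghia and Pham [13,14] characterized Hölderian and Lipschitzian full stability, again under prox-regularity that is uniform in the parameter. Lee and Pham [11] used semialgebraic geometry to study Hölder stability on a fixed convex set. Bolte, Hochart and Pauwels [1] showed that every feasible definable system of differentiable inequalities satisfies the Mangasarian–Fromovitz condition after a small relaxation. The relaxed sets are then well behaved one at a time, but their curvature may blow up as the relaxation vanishes, so the preceding stability theorems need not apply.

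We now recall the notions that we need.

A closed set $K$ is *prox-regular in* an open set $X$ if the metric projection $\Pi_K$ is single-valued near each point of $K\cap X$. In that case $\Pi_K$ is continuous near these points, $K$ is Clarke regular at them, and the graph $G$ of $N_K$ is closed relative to $X\times R^n$. Moreover, $\Pi_K(x+\rho v)=x$ for all small $\rho>0$, uniformly for $(x,v)$ in compact subsets of $G\cap(X\times R^n)$; see [16]. Sets given by $C^2$ constraints satisfying the Mangasarian–Fromovitz condition are prox-regular.

Let $O$ be a bounded open set with $\overline O\subset X\times R^n$. For small $\rho$, the map $e_\rho(x,v)=x+\rho v$ is a homeomorphism of $G\cap O$ onto an open subset of $R^n$, with inverse $z\mapsto(\Pi_Kz,(z-\Pi_Kz)/\rho)$.

**Definition 1.1** If $\Phi:\overline O\to R^n$ is continuous and has no zero in $G\cap\partial O$, put
$$d_K(\Phi,O)=\deg(\Phi\circ e_\rho^{-1},e_\rho(G\cap O),0)$$
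for small $\rho>0$. Let $\Omega$ be bounded and open with $\overline\Omega\subset X$, let $f:\overline\Omega\to R^n$ be continuous, and suppose that $0\in f(x)+N_K(x)$ has no solution in $\partial\Omega$. We put
$$\operatorname{ind}(f,K,\Omega)=d_K\big(f(x)+v,\ \Omega\times\{|v|<H\}\big),\qquad H>\max|f|.$$

These integers do not depend on $\rho$ or $H$. They inherit the existence, additivity, excision and homotopy properties of Brouwer's degree. Note that $\operatorname{ind}(f,K,\Omega)$ is the degree of the normal map $I-(I-\rho f)\circ\Pi_K$. By commutativity of the fixed point index [6], it is also the fixed point index of $\Pi_K\circ(I-\rho f)$ on $K\cap\Omega$, and the degree of the natural map $I-\Pi_K\circ(I-\rho f)$ near the solutions in $\Omega$. The *index* of an isolated solution is obtained by taking a small ball for $\Omega$.

The word *definable* refers to a fixed o-minimal structure on the real field [3,19,20]. The main examples are the semialgebraic sets and the globally subanalytic sets. A *definable family* consists of the sections $\{x:(a,x)\in D\}$ of one definable set $D$, with $a$ ranging over a definable set. For instance, all subsets of $R^n$ described by at most $d$ polynomial inequalities of degree at most $d$ form one definable family. We use the following facts, which are found in [3,19,20] except for the last one, which is proved in [12].

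**Theorem 1.1**

(a) (Choice and monotonicity) *A definable family of nonempty sets has a definable selection. For a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals on which the function is $C^1$ and monotone.*

(b) (Curve selection) *Every accumulation point of a definable set is the initial point of a definable arc in the rest of the set.*

(c) (Dimension) *A definable set is a finite union of definable $C^2$ manifolds, and definable maps do not raise dimension. A definable set of dimension at most $n$ is a $C^2$ manifold of dimension $n$ near each of its points outside a definable subset of dimension less than $n$.*

(d) (Triangulation) *A continuous definable function $\psi$ on a compact definable set is piecewise linear in a suitable triangulation. In particular, if $\psi\ge0$, then $\{\psi=0\}$ is a deformation retract of $\{\psi\le t\}$ for small $t>0$.*

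(e) (Limits) *A Hausdorff limit of compact sets taken from one definable family is definable.*

Our starting point is the following result.

**Theorem 1.2** ([9], Theorem 2.2) *Assume that:*

(i) *the multifunction $(\lambda,z)\mapsto(I+N_{K(\lambda)})^{-1}(z)$ has a single-valued continuous localization $\pi$ around $((\lambda_0,x_0),x_0)$;*

(ii) *for all small $\rho>0$, the map $x\mapsto x-\pi(\lambda_0,x-\rho f_0(x))$ has $x_0$ as its only zero in a fixed closed ball around $x_0$, and has nonzero degree there.*

*Then $x_0$ is persistent.*

Kien and Wong asked whether Robinson's hypotheses can be relaxed, but they kept an assumption of type (i). What remains of the theorem without it? Some topological form of convergence is certainly needed, because a small circle is Hausdorff close to a point and may carry no solution (see Example 2.1). We use the following one.

**Definition 1.2** Let $0<\varepsilon<R$. A closed set $K$ is *$\varepsilon$-close* to $K_0$ if there are continuous maps $p:K\cap B_{2R}\to K_0$ and $q:K_0\cap B_{2R}\to K$, a homotopy in $K$ from the inclusion of $K\cap\overline B_R$ to $q\circ p$, and a homotopy in $K_0$ from the inclusion of $K_0\cap\overline B_R$ to $p\circ q$, none of which moves a point by more than $\varepsilon$.

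For example, this holds if $K=h(K_0)$ for a homeomorphism $h$ with $|h(x)-x|\le\varepsilon$. The definition gives no control of normals or curvature.

In this paper the perturbed sets belong to one definable family, and each is prox-regular with no uniformity in $\lambda$. Theorem 2.1 shows that, for definable $f_0$ and convergence in the sense of Definition 1.2, a solution of nonzero index can be lost only if a definable boundary arc orthogonal to $f_0$ issues from it. Theorem 2.2 extends the existence of a solution within Yen's square-root bound to such nonconvex perturbations. Theorem 2.3 and Corollary 2.1 treat, under a second-order condition, limit sets that satisfy no constraint qualification. Theorem 2.4 proves the converse of Theorem 2.1 for nondegenerate, nonsymmetric analytic problems with one active constraint. A final example shows that neither the arc condition nor the bound on complexity can be omitted.

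## 2 Main results

**Definition 2.1** A *null arc* is a continuous definable map $\gamma:[0,1)\to B_R$, of class $C^1$ on $(0,1)$, such that $\gamma(0)=x_0$ and
$$\gamma(s)\ne x_0,\qquad\langle f_0(\gamma(s)),\gamma'(s)\rangle=0\qquad(0<s<1).$$

**Theorem 2.1** *Assume that:*

(i) *the sets $K(\lambda)$ belong to one definable family, each is prox-regular in $B_{3R}$, and for every $\varepsilon\in(0,R)$ the set $K(\lambda)$ is $\varepsilon$-close to $K_0$ for all $\lambda$ near $\lambda_0$;*

(ii) *$x_0$ is an isolated solution at $(\mu_0,\lambda_0)$ and has nonzero index;*

(iii) *$f_0$ is definable on $\overline B_{3R}$, and $\partial K_0$ contains no null arc.*

*Then $x_0$ is persistent.*

We comment on the theorem before proving it. Condition (ii) is the degree condition of Theorem 1.2. The uniform projection has been replaced by definability and (iii), so neither theorem contains the other. The dependence of $K$ on $\lambda$ need not be definable, and the operators $f(\mu,\cdot)$ with $\mu\neq\mu_0$ need only be continuous.

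The difficulty is that the graphs of $N_{K(\lambda)}$ may converge to a set much larger than the graph of $N_{K_0}$. We show that the additional part contributes nothing to the degree. The underlying ideas, that limits of tame normal bundles are isotropic and that their multiplicities are determined by Euler characteristics, come from the theory of characteristic and normal cycles; see Kashiwara and Schapira [8], Fu [4] and Nicolaescu [15]. We prove the versions that we need.

For a closed set $K$ and a polynomial $\varphi$, put
$$K^t=\{x\in K\cap\overline B_R:\varphi(x)\le t\}.$$
A point $x\in\overline B_R$ with $-\nabla\varphi(x)\in N_K(x)$ is called *critical*, and so is its value $\varphi(x)$. The Euler characteristic is denoted by $\chi$. The first lemma is a form of the classical Poincaré–Hopf and deformation theorems.

**Lemma 2.1** *Let $K$ be definable and prox-regular in $B_{3R}$, and suppose that $K^b\subset B_R$.*

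(a) *If $b$ is not critical, then $\operatorname{ind}(\nabla\varphi,K,B_R\cap\{\varphi<b\})=\chi(K^b)$.*

(b) *If $[a,b]$ contains no critical value, then the inclusion $K^a\subset K^b$ is a homotopy equivalence.*

*Proof* For $x\in K^b$ and small $\rho>0$ put $T_\rho x=\Pi_K(x-\rho\nabla\varphi(x))$. Since $x\in K$, we have $|T_\rho x-x+\rho\nabla\varphi(x)|\le\rho|\nabla\varphi(x)|$. Hence $|T_\rho x-x|\le2\rho|\nabla\varphi(x)|$ and $\langle\nabla\varphi(x),T_\rho x-x\rangle\le-|T_\rho x-x|^2/(2\rho)$. Thus, for some $\rho_0>0$,
$$\varphi(T_\rho x)\le\varphi(x)-\frac{|T_\rho x-x|^2}{4\rho}\qquad(0<\rho\le\rho_0).$$
So the maps $T_\rho$, $0\le\rho\le\rho_0$, form a homotopy from the identity to $T=T_{\rho_0}$ which preserves every $K^t$ with $t\le b$. Also, $T$ strictly decreases $\varphi$ at noncritical points.

In case (a), $T$ maps the compact polyhedron $K^b$ into $K\cap B_R\cap\{\varphi<b\}$, which is open both in $K$ and in $K^b$. By the Lefschetz–Hopf theorem, its fixed point index is $\chi(K^b)$.

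In case (b), $T$ decreases $\varphi$ by at least a fixed positive amount on the compact set $K^b\cap\{\varphi\ge a\}$. Some iterate of $T$ therefore maps $K^b$ into $K^a$, and it is a homotopy inverse of the inclusion. □

Call a subset of $R^n\times R^n$ *isotropic* if $\langle v(s),x'(s)\rangle=0$ along every definable $C^1$ curve $(x(s),v(s))$ in it. The graph of $N_K$ is isotropic, since both $x'(s)$ and $-x'(s)$ are tangent to $K$.

**Lemma 2.2** *Let compact isotropic sets $G_k$ from one definable family converge in the Hausdorff metric to $G$. Then $G$ is definable and isotropic.*

*Proof* Definability is Theorem 1.1(e). Suppose that $\langle v,x'\rangle$ has a strict constant sign along a definable $C^1$ curve $(x,v)$ in $G$. Choose, definably in $s$ and in the parameter of the family, a point $(x_k(s),v_k(s))\in G_k$ nearest to $(x(s),v(s))$. These curves converge uniformly to $(x,v)$.

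Away from a bounded number of break points, their coordinates are $C^1$ and monotone. Pass to a subsequence along which the break points converge, and take a nondegenerate compact interval $I$ avoiding their limits. For large $k$, the integrals $\int_I|x_k'|$ are bounded, and
$$0=\int_I\langle v_k,x_k'\rangle=\int_I\langle v_k-v,x_k'\rangle+\int_I\langle v,x_k'\rangle.$$
The first term on the right tends to $0$. By integration by parts, the second tends to $\int_I\langle v,x'\rangle\ne0$, a contradiction. □

*Proof of Theorem 2.1* Suppose that the conclusion fails. Then there are $\delta\in(0,R/2)$ and parameters $(\mu_k,\lambda_k)$, $k\ge1$, with the following properties: $S(\mu_k,\lambda_k)\cap B_\delta=\emptyset$; the maps $f(\mu_k,\cdot)$ converge to $f_0$ uniformly on $\overline B_R$; and $K_k=K(\lambda_k)$ is $\varepsilon_k$-close to $K_0$, where $\varepsilon_k\to0$.

*Step 1. The limit of the normal graphs.* Put $H=1+\max_{\overline B_R}|f_0|$. For $k\ge0$ let $G_k$ be the part of the graph of $N_{K_k}$ in $\overline B_R\times\{|v|\le H\}$. After passing to a subsequence, the $G_k$ converge in the Hausdorff metric. Let $\Sigma$ be the union of their limit and $G_0$.

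A definable curve in $\Sigma$ lies piecewise in one of these two sets. So $\Sigma$ is compact, definable and isotropic by Lemma 2.2. The form $\langle v,dx\rangle$ vanishes on every definable $C^2$ manifold in $\Sigma$, and hence so does its differential $\sum dv_i\wedge dx_i$. It follows that $\dim\Sigma\le n$.

We say that a statement holds *for admissible $k$* if it holds for $k=0$ and for all large $k$. A compact set disjoint from $\Sigma$ is disjoint from $G_k$ for admissible $k$.

*Step 2. The point $x_0$ is isolated in $Z=\{x:(x,-f_0(x))\in\Sigma\}$.* Clearly $Z\subset K_0$. If the assertion fails, curve selection gives a definable arc in $Z\setminus\{x_0\}$ issuing from $x_0$. After shortening, the arc and its image under $f_0$ are $C^1$, and the arc lies either in $\partial K_0$ or in the interior of $K_0$. In the first case it is a null arc by isotropy, contrary to (iii).

In the second case let $x$ be a point of the arc, and let $K_0\cap B_{2R}$ contain the closed ball of radius $2r$ about $x$. If $\varepsilon_k<r$, the image of this ball under the map $q$ of Definition 1.2 contains the open ball of radius $r$ about $x$, by Brouwer's theorem. So $N_{K_k}=\{0\}$ on the latter ball, and therefore $f_0(x)=0$. The arc thus consists of unperturbed solutions, contrary to (ii).

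Reduce $\delta$ so that $Z\cap\overline B_\delta=\{x_0\}$. There is $\eta\in(0,1)$ such that $|f_0(x)+v|>\eta$ for all $(x,v)\in G_k$ with $x\in\partial B_\delta$, for admissible $k$. Hence $\operatorname{ind}(\tilde f,K_k,B_\delta)$ is the same for all continuous $\tilde f$ with $|\tilde f-f_0|<\eta$ on $\overline B_R$. Taking $\tilde f=f_0$ and $\tilde f=f(\mu_k,\cdot)$, we find that for all such $\tilde f$,
$$\operatorname{ind}(\tilde f,K_0,B_\delta)\ne0,\qquad\operatorname{ind}(\tilde f,K_k,B_\delta)=0\quad\text{for large }k.\tag{2}$$

*Step 3. Reduction to one regular zero.* Let $\Sigma'$ be the set of points near which $\Sigma$ is a $C^2$ manifold of dimension $n$. Choose $\tilde f$ polynomial and put $\Phi(x,v)=\tilde f(x)+v$. By Theorem 1.1(c) and Sard's theorem, after adding a small constant to $\tilde f$, all zeros of $\Phi$ in $\Sigma$ belong to $\Sigma'$ and are regular for $\Phi|_{\Sigma'}$. There are finitely many of them.

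Let $(\bar x,\bar v)$ be one such zero with $\bar x\in B_\delta$. By additivity, (2) will be contradicted once we prove that
$$d_{K_k}(\Phi,O)=d_{K_0}(\Phi,O)\quad\text{for large }k,\tag{3}$$
where $O\subset B_\delta\times\{|v|<H\}$ is a sufficiently small ball about $(\bar x,\bar v)$.

Write the tangent space of $\Sigma'$ at this point as $\{(U\zeta,V\zeta):\zeta\in R^n\}$, with $n\times n$ matrices $U,V$. By Step 1, $U^TV$ is symmetric. Thus $(U+iV)^*(U+iV)=U^TU+V^TV$ is positive definite, and the polynomial $\det(U+\theta V)$ is not identically zero. Choose $\theta\in(0,R/(4H))$ at which it does not vanish, and put
$$\Psi(x,v)=x+\theta v,\qquad\bar y=\Psi(\bar x,\bar v).$$

There is an invertible matrix $A$ such that $\Phi$ and $A(\Psi-\bar y)$ have the same derivative along $\Sigma'$ at $(\bar x,\bar v)$. Take $O$ so small that $\Psi$ is injective on $\Sigma\cap\overline O$ and the linear homotopy between these two maps vanishes on $\Sigma\cap\overline O$ only at the center. For $y$ near $\bar y$ and admissible $k$, we then have
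$$d_{K_k}(\Phi,O)=\operatorname{sgn}(\det A)\,d_{K_k}(\Psi-y,O).\tag{4}$$

*Step 4. Computation by Euler characteristics.* For $y$ in an open dense set, $\Sigma\cap\Psi^{-1}(y)$ consists of finitely many regular points $(x_j(y),v_j(y))\in\Sigma'$, which are locally $C^1$ functions of $y$. The vectors $v_j=(y-x_j)/\theta$ are distinct. By isotropy, the functions $c_j(y)=|x_j(y)-y|^2/(2\theta)$ satisfy
$$\nabla c_j=v_j-(\nabla x_j)^Tv_j=v_j.$$
So we can fix $y$ near $\bar y$ for which the numbers $c_j$ are distinct. Let $(x_1,v_1)$ be the unique point of $\Sigma\cap\Psi^{-1}(y)$ in $\overline O$; it lies in $O$. Put $c=c_1(y)$ and
$$\varphi(x)=\frac{|x-y|^2}{2\theta},\qquad\text{so that}\quad\nabla\varphi(x)+v=\frac{\Psi(x,v)-y}{\theta}.$$

Choose $\beta>0$ such that $c+3\beta<\theta H^2/2$ and $[c-3\beta,c+3\beta]$ contains no other $c_j$. The set $\{\varphi\le c+3\beta\}$ lies in $B_{\delta+2\theta H}\subset B_R$, and $|\nabla\varphi|<H$ on it.

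For admissible $k$, the set $G_k\cap\Psi^{-1}(y)$ lies in any prescribed neighborhood of $\Sigma\cap\Psi^{-1}(y)$. Therefore the zeros of $\Psi-y$ in $G_k\cap O$ correspond exactly to the critical points of $\varphi$ on $K_k$ with values in $[c-3\beta,c+3\beta]$, and these values lie in $(c-\beta,c+\beta)$. Lemma 2.1(a) and additivity give
$$d_{K_k}(\Psi-y,O)=\chi(K_k^{c+2\beta})-\chi(K_k^{c-2\beta}).\tag{5}$$

Let $t=c\pm2\beta$. For large $k$, a displacement of size $\varepsilon_k$ from a point of $\overline B_R$ increases $\varphi$ by at most $\beta/3$. So Definition 1.2 provides maps
$$K_k^t\xrightarrow{\ p\ }K_0^{t+\beta/3}\xrightarrow{\ q\ }K_k^{t+2\beta/3}\xrightarrow{\ p\ }K_0^{t+\beta}.$$
The compositions of two consecutive maps are homotopic to inclusions, which are homotopy equivalences by Lemma 2.1(b). Hence $q$ induces an isomorphism in homology. Using Lemma 2.1(b) again, we get $\chi(K_k^t)=\chi(K_0^t)$. Together with (4) and (5), this proves (3). □

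We turn to a quantitative result, in which $f_0$ need not be definable and $K_0$ need not be prox-regular. Conditions (ii) and (iii) are replaced by the following second-order condition.

**(Q)** There are $\sigma>0$, $\kappa\ge1$ and a polynomial $\ell$ of degree at most two such that $\ell(x_0)=0$, $\ell\ge0$ on $K_0\cap\overline B_{2R}$, and $w=f_0-\nabla\ell$ satisfies
$$\langle w(x),x-x_0\rangle\ge\sigma|x-x_0|^2,\qquad|w(x)|\le\kappa\sigma|x-x_0|\qquad(x\in\overline B_R).$$

This condition holds in two familiar cases.

*Case A.* The set $K_0$ is convex, and $f_0$ is strongly monotone with modulus $\sigma$ and Lipschitz with constant $\kappa\sigma$. Take $\ell(x)=\langle f_0(x_0),x-x_0\rangle$.

*Case B.* The set $K_0$ is definable, $f_0$ is differentiable at $x_0$, and for $x\in K_0$ near $x_0$,
$$\langle f_0(x_0),x-x_0\rangle+\tfrac12\langle\nabla f_0(x_0)(x-x_0),x-x_0\rangle\ge\sigma|x-x_0|^2.\tag{6}$$
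Let $\ell$ be the left side minus the right side. Then $w(x)=(2\sigma I+W)(x-x_0)+o(|x-x_0|)$, where $W$ is the skew part of $\nabla f_0(x_0)$. So (Q) holds for small $R$.

**Theorem 2.2** *For each definable family $\mathcal K$ of closed subsets of $R^n$ there is a constant $C$, depending only on $\mathcal K$, with the following property. Let* (Q) *hold, let $L$ be a Lipschitz constant of $\ell$ on $\overline B_{2R}$, and assume that:*

(i) *the sets $\{x\in K_0\cap\overline B_R:\ell(x)+\frac\sigma2|x-x_0|^2\le t\}$ are contractible for $0<t<\sigma R^2/2$;*

(ii) *$K(\lambda)\in\mathcal K$ is prox-regular in $B_{3R}$ and $\varepsilon$-close to $K_0$, and $|f(\mu,\cdot)-f_0|\le\eta$ on $\overline B_R$.*

*Then*
$$\operatorname{dist}(x_0,S(\mu,\lambda))\le e^{C\kappa}\left(\frac{L\varepsilon}{\sigma}+\varepsilon^2+\frac{\eta^2}{\sigma^2}\right)^{1/2},\tag{7}$$
*provided that the right side is less than $R$.*

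In Case A, condition (i) holds by convexity, and $L=|f_0(x_0)|$. We thus obtain the bound $O(\sqrt\varepsilon+\eta)$ of the convex theory [21] with no bound on the curvature of $K(\lambda)$. In Case B, condition (i) holds for small $R$ by Theorem 1.1(d). Note that (7) concerns the nearest solution; there may be others.

For gradients, estimates of this order follow by comparing values of the objective [2]. The next lemma is our substitute for an objective. It shows that $f$ can be deformed into a gradient along all levels of an auxiliary function, except for levels in a set of bounded logarithmic length. The device of choosing a definable curve through the level sets goes back to Kurdyka [10].

From here to the end of the proof of Theorem 2.3 we take $x_0=0$. Dividing $f$ and $\ell$ by $\sigma$, we also take $\sigma=1$.

**Lemma 2.3** *For each definable family $\mathcal K$ of closed sets there is an integer $m$ with the following property. Let $K\in\mathcal K$, $\kappa\ge1$, $\eta\ge0$, and let $\tilde\ell$ be a polynomial of degree at most two that is nonnegative on $K\cap\overline B_R$. Put $\varphi=\tilde\ell+|x|^2/2$. Let $P$ be the set of $x\in K\cap\overline B_R$ for which there are vectors $w,e$ with*
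$$\langle w,x\rangle\ge|x|^2,\quad|w|\le\kappa|x|,\quad|e|\le\eta,\quad0\in\nabla\tilde\ell(x)+w+e+N_K(x).\tag{8}$$
*Then $\varphi(P)\cap(\eta^2,\infty)$ is covered by $m$ intervals of the form $[a,Ea]$, where $a>0$ and $E=\exp(14n\kappa)$.*

*Proof* As $K$, the center and radius of the ball, $\tilde\ell$, $\kappa$ and $\eta$ vary, the sets $P$ form one definable family. Choose, definably in all these data, a map $\gamma:\varphi(P)\cap(\eta^2,\infty)\to P$ with $\varphi(\gamma(t))=t$. It is injective, so it vanishes at most once.

By Theorem 1.1(a), its domain splits into at most $m$ points and open intervals, with $m$ depending only on $\mathcal K$, such that the following holds on each interval: $\gamma\ne0$, and $r=|\gamma|$ and all coordinates of $u=\gamma/r$ are $C^1$ and monotone. It suffices to show that $b/a\le E$ for each compact subinterval $[a,b]$ of such an interval.

Take $w,e$ as in (8) at the point $\gamma(t)$. Both $\pm\gamma'(t)$ are tangent to $K$, so $\langle\nabla\tilde\ell(\gamma)+w+e,\gamma'\rangle=0$. Differentiating $\varphi(\gamma(t))=t$, we obtain
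$$1=\langle\gamma-w-e,\gamma'\rangle=r'(r-\langle w,u\rangle)-r\langle w,u'\rangle-\langle e,r'u+ru'\rangle.$$
Here $r\le\langle w,u\rangle\le\kappa r$, $r^2\le2t$ and $\eta^2\le a\le t$. Consequently
$$\frac1t\le\frac{\kappa r\max\{-r',0\}}t+(2\kappa+\sqrt2)|u'|+\frac{\eta|r'|}t.\tag{9}$$

We integrate over $[a,b]$. The first term on the right vanishes if $r$ is nondecreasing. Otherwise its integral is at most $\kappa r(a)^2/(2a)\le\kappa$. Each coordinate of $u$ is monotone with values in $[-1,1]$, so $\int_a^b|u'|\le2n$.

If $r$ is nonincreasing, the integral of the last term is at most $\eta r(a)/a\le\sqrt2$. If $r$ is nondecreasing, integration by parts bounds it by
$$\eta\Big(\frac{r(b)}b+\int_a^b\frac{r(t)}{t^2}\,dt\Big)\le3\sqrt2.$$
Thus $\log(b/a)\le\kappa+2n(2\kappa+\sqrt2)+3\sqrt2\le14n\kappa$. □

**Lemma 2.4** *In Lemma 2.3, let $\tilde\ell$ differ by a constant from the polynomial $\ell$ of* (Q), *let $\kappa$ be as in* (Q), *and let $K$ be prox-regular in $B_{3R}$. Suppose that $a<b<R^2/2$, that $[a,b]\cap\varphi(P)=\emptyset$, that $K^b\ne\emptyset$, and that the inclusion $K^a\subset K^b$ is homotopic to a constant. If $\tilde f$ is continuous and $|\tilde f-f_0|\le\eta$ on $\overline B_R$, then $0\in\tilde f(x)+N_K(x)$ has a solution in $K^b$.*

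*Proof* We have $K^b\subset B_R$ because $|x|^2\le2\varphi(x)$ on $K\cap\overline B_R$. By (Q), every convex combination of $\tilde f(x)$ and $\nabla\varphi(x)=\nabla\ell(x)+x$ has the form $\nabla\ell(x)+w+e$, with $w,e$ satisfying the inequalities in (8). Hence no problem along this homotopy has a solution in $\overline B_R$ with $\varphi(x)\in[a,b]$.

By Lemma 2.1(b), the inclusion $K^a\subset K^b$ is a homotopy equivalence. So $K^b$ is contractible. For $\Omega=B_R\cap\{\varphi<b\}$, Lemma 2.1(a) now gives
$$\operatorname{ind}(\tilde f,K,\Omega)=\operatorname{ind}(\nabla\varphi,K,\Omega)=\chi(K^b)=1.\qquad\square$$

*Proof of Theorem 2.2* Write $K=K(\lambda)$. The map $p$ shows that $\tilde\ell=\ell+L\varepsilon$ is nonnegative on $K\cap\overline B_R$. Apply Lemma 2.3 to this polynomial, and put
$$\Delta=L\varepsilon+\varepsilon^2+\eta^2,\qquad t_j=2(32E)^j\Delta\qquad(0\le j\le m).$$
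An interval $[a,Ea]$ meets at most one of the $m+1$ intervals $[t_j,16t_j]$. So one of them, say $[t,16t]$, is disjoint from $\varphi(P)$. Choose $C$, depending only on $m$ and $n$, such that $64(32E)^m<e^{2C\kappa}$ for all $\kappa\ge1$. Then
$$\sqrt{32t}<e^{C\kappa}\sqrt\Delta<R.$$

Let $s\in\{t,4t\}$, $x\in K^s\cup K_0^s$ and $|x'-x|\le\varepsilon$. Since $|x|\le\sqrt{2s}$ and $s\ge\Delta$, we have $|x'|\le\sqrt{2s}+\sqrt s<R$ and
$$\varphi(x')\le s+L\varepsilon+\varepsilon^2/2+\varepsilon\sqrt{2s}\le4s.$$
It follows that the inclusion $K^t\subset K^{16t}$ is homotopic to the composition
$$K^t\xrightarrow{\ p\ }K_0^{4t}\xrightarrow{\ q\ }K^{16t}.$$
The middle set is contractible by (i), and $q(0)\in K^{16t}$. Lemma 2.4 gives a solution in $K^{16t}$. Its norm is at most $\sqrt{32t}$, which proves (7). □

If no rate is required, $\varepsilon$-closeness can be weakened to upper semicontinuity together with a topological condition at the single point $x_0$.

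**Theorem 2.3** *Let* (Q) *hold. Assume that:*

(i) *the sets $K(\lambda)$, $\lambda\ne\lambda_0$, belong to one definable family and are prox-regular in $B_{3R}$;*

(ii) *for every $\varepsilon>0$ and all $\lambda$ near $\lambda_0$, each point of $K(\lambda)\cap\overline B_R$ lies within $\varepsilon$ of $K_0$;*

(iii) *for every $\delta>0$ there is $\delta'\in(0,\delta)$ such that, for all $\lambda\ne\lambda_0$ near $\lambda_0$, the set $K(\lambda)\cap B_{\delta'}$ is nonempty and can be contracted to a point within $K(\lambda)\cap B_\delta$.*

*Then for every $\delta>0$ we have $S(\mu,\lambda)\cap B_\delta\ne\emptyset$ for all $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$ with $\lambda\ne\lambda_0$.*

*Proof* Take $m$ and $E$ from Lemma 2.3. Let $\delta<R$ and put $b_0=\delta^2/4$. Given $b_j$, choose $\delta_j<R$ such that $\ell+|x|^2/2<b_j/2$ on $B_{\delta_j}$, and let $\delta_j'$ be given by (iii). Then choose $a_j$ and define $b_{j+1}$ by
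$$0<a_j<\min\{b_j,(\delta_j')^2/2\},\qquad b_{j+1}=a_j/(2E).$$
Do this for $0\le j\le m+1$. Put $\tilde\ell=\ell+b_{m+1}/2$ and $\eta=\sqrt{b_{m+1}}$.

Let $(\mu,\lambda)$ be near $(\mu_0,\lambda_0)$, $\lambda\ne\lambda_0$, and $K=K(\lambda)$. Then $|f(\mu,\cdot)-f_0|\le\eta$ on $\overline B_R$, and $\tilde\ell\ge0$ on $K\cap\overline B_R$ by (ii). For $0\le j\le m$,
$$\emptyset\ne K\cap B_{\delta_{j+1}}\subset K^{a_j}\subset K\cap B_{\delta_j'}\subset K\cap B_{\delta_j}\subset K^{b_j}\subset B_\delta.$$
By (iii), each inclusion $K^{a_j}\subset K^{b_j}$ is homotopic to a constant. An interval $[a,Ea]$ meets at most one of the $m+1$ intervals $[a_j,b_j]$, so one of them is disjoint from $\varphi(P)$. Lemma 2.4 completes the proof. □

**Corollary 2.1** *Let $g_1,\dots,g_k:R^n\to R$ be definable $C^2$ functions, and let*
$$K(\lambda)=\{x:g_i(x)\le\lambda,\ i=1,\dots,k\},\qquad\lambda\ge\lambda_0=0.$$
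*Suppose that $f_0$ is differentiable at $x_0$ and that* (6) *holds. Then for every $\delta>0$, problem* (1) *has a solution in $B_\delta$ for all $\mu$ near $\mu_0$ and all small $\lambda>0$.*

No constraint qualification is assumed at $x_0$. The corollary therefore applies to complementarity, sparsity and rank constraints, with each equation written as two inequalities.

*Proof* By [1, Theorem 3.1], the Mangasarian–Fromovitz condition holds throughout $K(\lambda)$ for all small $\lambda>0$. This gives condition (i) of Theorem 2.3, and (ii) follows by compactness. Apply Theorem 1.1(d) to $|x-x_0|$ on $K_0\cap\overline B_R$. It shows that $K_0\cap\overline B_{\delta'}$ is contractible for small $\delta'$. Apply it next to $\max\{0,g_1,\dots,g_k\}$ on $\overline B_{\delta'}$. It shows that $K(\lambda)\cap\overline B_{\delta'}$ deformation retracts onto $K_0\cap\overline B_{\delta'}$ for small $\lambda$. This gives (iii). □

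We next show that null arcs are a real obstruction. In the following theorem, definable means globally subanalytic.

**Theorem 2.4** *Let $f_0$ and a real function $g$ be analytic near $x_0$, with*
$$g(x_0)=0,\qquad\nabla g(x_0)\ne0,\qquad f_0(x_0)+\nu\nabla g(x_0)=0,\qquad\nu>0.$$
*On $T=\nabla g(x_0)^\perp$ define $J:T\to T$ by*
$$\langle Ju,v\rangle=\langle(\nabla f_0(x_0)+\nu\nabla^2g(x_0))u,v\rangle.$$
*Assume that $J$ is invertible and not symmetric. Then $x_0$ is an isolated solution of index $\pm1$ on $\{g\le0\}$, and the following assertions are equivalent:*

(a) *$x_0$ is persistent in every problem* (1) *that satisfies condition* (i) *of Theorem 2.1 for some $R>0$, and whose data at $(\mu_0,\lambda_0)$ agree near $x_0$ with $f_0$ and $\{g\le0\}$;*

(b) *the hypersurface $\{g=0\}$ contains no null arc;*

(c) *$\langle Jv,v\rangle\ne0$ for every nonzero $v\in T$.*

Thus, within this class, a nonzero degree does not decide stability once hypothesis (i) of Theorem 1.2 is removed. The deformation used below is a thin wrinkle along a null curve. It was suggested by the elimination lemma of contact topology [5], but the construction is explicit and does not use that lemma.

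*Proof* Use the analytic coordinates $(z,t)$, where $z$ is the orthogonal projection of $x-x_0$ onto $T$ and $t=-g(x)$. Let $X(z)$ be the point with coordinates $(z,0)$. Near $(x_0,-f_0(x_0))$ the graph of the normal cone consists of the pairs $(X(z),\nu'\nabla g(X(z)))$. Since $J$ is invertible, $f_0(x)+v$ is a local diffeomorphism in the variables $(z,\nu')$. This proves the first assertion.

In these coordinates
$$\langle f_0(x),dx\rangle=a(z,t)\big(dt+\langle F(z,t),dz\rangle\big),$$
where $a$ and $F$ are analytic, $a(0,0)=\nu$, $F(0,0)=0$ and $\nu\nabla_zF(0,0)=J$. Dividing $f_0$ by $\nu$, we may assume that $\nu=1$.

(c)⇒(b). Let $z(s)$ describe a null arc in $\{t=0\}$. Since the arc is definable, $z/|z|$ and $z'/|z'|$ have a common limit $v$ as $s\to0$. Dividing $\langle F(z,0),z'\rangle=0$ by $|z||z'|$ gives $\langle Jv,v\rangle=0$.

(b)⇒(a). This is Theorem 2.1, applied with a smaller $R$.

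(a)⇒(c). Suppose that (c) fails. We construct a perturbation that removes the solution.

*Step 1. There are $u,v\in T$ with*
$$\langle Jv,v\rangle=0,\qquad\langle Ju,v\rangle=1,\qquad c:=\langle Jv,u\rangle\in(-\infty,-1]\cup(0,1).\tag{10}$$

First we find $v$ with $\langle Jv,v\rangle=0$ and $Jv\ne J^Tv$. If $J+J^T$ is indefinite, the zeros of its quadratic form span $T$, so $J-J^T$ does not annihilate all of them. If $J+J^T$ is semidefinite, a nonzero zero $v$ of its quadratic form satisfies $J^Tv=-Jv\ne Jv$.

If $Jv$ and $J^Tv$ are linearly independent, we can solve (10) for $u$ with $c=1/2$. Otherwise $Jv=cJ^Tv$ with $c\notin\{0,1\}$. Transposing the singular operator $J-cJ^T$, we find $v'\ne0$ with $Jv'=c^{-1}J^Tv'$, and this forces $\langle Jv',v'\rangle=0$. One of $c$ and $c^{-1}$ lies in $(-\infty,-1]\cup(0,1)$. Take the corresponding vector as $v$, and take any $u$ with $\langle u,J^Tv\rangle=1$.

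*Step 2. There is an analytic curve $\Gamma$ in $T$ with $\Gamma(0)=0$, $\Gamma'(0)=v$ and $\langle F(\Gamma,0),\Gamma'\rangle=0$.*

We seek $\Gamma(s)=sv+sy(s)u$ with $y(0)=0$. After division by $s$, the equation becomes
$$y+sP_1(s,y)+\big(c+\langle Ju,u\rangle y+sP_2(s,y)\big)(y+sy')=0,$$
with $P_1,P_2$ analytic. Equivalently,
$$sy'=-(1+1/c)y+O(|s|+y^2),$$
with an analytic right side. The Briot–Bouquet theorem [7, Sect. 11.1] states that such an equation has a unique holomorphic solution vanishing at $0$ if the coefficient of $y$ is not a positive integer. By (10) this coefficient is nonpositive. The solution is real by uniqueness.

*Step 3. The perturbation.* Put $\xi=Ju$. Since $\langle\xi,v\rangle=1$, we may reparametrize $\Gamma$ so that $\langle\xi,\Gamma(s)\rangle=s$, and still $\Gamma'(0)=v$. The function $A(s)=F(\Gamma(s),0)/s$ is analytic, with $A(0)=Jv$ and $\langle A,\Gamma'\rangle=0$. For $z\in T$ near $0$ put
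$$s=\langle\xi,z\rangle,\qquad w=z-\Gamma(s)\in\xi^\perp,\qquad h(z)=\langle A(s),w\rangle.$$
Then $\nabla h=A(s)+\langle A'(s),w\rangle\xi$. For $\lambda>0$ define
$$\tau=\frac{\lambda^2}{\lambda^2+h^2}\in(0,1],\qquad\psi_\lambda(z)=-(s+\lambda)\tau h,$$
and put $\psi_0=0$. We have $|\psi_\lambda|\le|s+\lambda|\min\{\lambda/2,|h|\}$ and
$$\nabla\psi_\lambda=-\tau h\,\xi-(s+\lambda)\tau(2\tau-1)\nabla h.$$

For a small $R$ and small $\lambda\ge0=\lambda_0$, let $K(\lambda)=\{x\in\overline B_{3R}:t\ge\psi_\lambda(z)\}$. These sets form a definable family and have smooth boundary in $B_{3R}$. The mutually inverse maps $(z,t)\mapsto(z,t\pm\psi_\lambda(z))$ move points by $O(\lambda)$. So condition (i) of Theorem 2.1 holds.

Keep the operator equal to $f_0$. Since $f_0(x_0)\ne0$, a solution on $K(\lambda)$ near $x_0$ lies on the boundary and satisfies
$$F(z,\psi_\lambda(z))+\nabla\psi_\lambda(z)=0.\tag{11}$$
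In what follows, $o(\cdot)$ refers to $(z,\lambda)\to(0,0)$ with $\lambda>0$. As $\psi_\lambda=o(|w|)$, we have $F(z,\psi_\lambda)=sA(s)+Jw+o(|w|)$. Hence (11) gives
$$\omega A(s)+Jw-\tau h\,\xi=o(|w|),\qquad\text{where }\omega=s-(s+\lambda)\tau(2\tau-1).$$

Put $\zeta=\omega v+w$. Since $v\notin\xi^\perp$, we have $|\omega|+|w|=O(|\zeta|)$. Also $A(s)=Jv+o(1)$, and $h=\langle Jv,\zeta\rangle+o(|\zeta|)$ because $\langle Jv,v\rangle=0$. Applying $J^{-1}$, we obtain
$$\zeta-\tau\langle Jv,\zeta\rangle u=o(|\zeta|).$$
For each $\tau\in[0,1]$, the linear operator on the left has determinant $1-\tau c\ge\min\{1,1-c\}>0$. Its inverse is therefore bounded uniformly in $\tau$. So $\zeta=0$ whenever $(z,\lambda)$ lies in a fixed small neighborhood of $(0,0)$, that is, $w=0$ and $\omega=0$.

But $w=0$ implies $h=0$, $\tau=1$ and $\omega=-\lambda\ne0$. Thus a fixed neighborhood of $x_0$ contains no solution for any small $\lambda>0$, and (a) fails. □

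Theorem 2.4 does not cover symmetric or singular $J$, or several active constraints, and we do not claim a converse in those cases. We close with an example that illustrates the results and their hypotheses.

*Example 2.1* In $R^3$ let $K_0=\{x_3\ge0\}$, $x_0=0$, $R=1$, and
$$f^0(x)=(-x_2,\,x_1,\,1),\qquad f^1(x)=(x_1-x_2,\,x_1+x_2,\,1).$$
Both operators are affine and monotone. For each of them $x_0$ is the only solution on $K_0$, and its index is nonzero by Theorem 2.4. The operator $f^1$ satisfies (Q) with $\ell=x_3-x_3^2/2$, $\sigma=1$ and $\kappa=\sqrt2$, and the sets in condition (i) of Theorem 2.2 are convex. For $f^0$, the $x_1$-axis contains a null arc. For $\lambda>0$ put
$$\psi_\lambda(x_1,x_2)=-\frac{\lambda^2(x_1+\lambda)x_2}{\lambda^2+x_2^2},\qquad K(\lambda)=\{x:x_3\ge\psi_\lambda(x_1,x_2)\}.$$
Each $K(\lambda)$ is given by one cubic inequality and, for small $\lambda$, is $O(\lambda)$-close to $K_0$. The following assertions hold:

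(a) for $f^0$ there is no solution on $K(\lambda)$, for any $\lambda>0$;

(b) for $f^1$ there is a solution on $K(\lambda)$ within $O(\sqrt\lambda)$ of $x_0$, although Theorem 1.2 does not apply;

(c) there are analytic functions $\tilde\psi_\lambda$, tending to $0$ uniformly on bounded sets, such that $f^1$ has no solution on $\{x_3\ge\tilde\psi_\lambda\}$.

Indeed, at a solution in (a) the form $x_1dx_2-x_2dx_1+d\psi_\lambda$ would vanish. Its first coefficient is $-x_2\big(1+\lambda^2/(\lambda^2+x_2^2)\big)$, and on $x_2=0$ its second coefficient is $-\lambda$. This proves (a).

The estimate in (b) follows from Theorem 2.2. Hypothesis (i) of Theorem 1.2 must fail for these sets, since otherwise that theorem would contradict (a).

For (c), put $\vartheta=\frac12\log(\lambda^2+x_1^2+x_2^2)$ and introduce the global coordinates $y_1+iy_2=e^{i\vartheta}(x_1+ix_2)$. Then
$$y_1dy_2-y_2dy_1=x_1dx_2-x_2dx_1+(x_1^2+x_2^2)\,d\vartheta,$$
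$$x_1dx_1+x_2dx_2=(\lambda^2+x_1^2+x_2^2)\,d\vartheta.$$
Let $\tilde\psi_\lambda=\psi_\lambda(y_1,y_2)-\lambda^2\vartheta$, which tends to $0$ uniformly on bounded sets. On the surface $x_3=\tilde\psi_\lambda$ we get
$$\langle f^1,dx\rangle=y_1dy_2-y_2dy_1+d\psi_\lambda(y_1,y_2),$$
and this form has no zero by the computation in (a). This proves (c).

The absence of zeros on the closed unit disc survives $C^1$ approximation of $\tilde\psi_\lambda$ by polynomials. Hence the constant in (7) must depend on the degree of the constraints, and the sets in Theorems 2.1–2.3 must belong to a single definable family.

Finally, in $R^2$ the strongly monotone operator $(x_1-x_2,x_1+x_2)$ has no solution on the circles $|x|=\lambda$, which converge to $\{0\}$. So Hausdorff convergence cannot replace the topological hypotheses of these theorems. □
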